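# Near-Minimax Forecasting of Stationary Fixed Effects in Long Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage forecasts of time-varying fixed effects must learn the serial covariance of the effects from the data. I determine, up to logarithmic factors, how many units this takes. There are $J$ independent units and $T$ periods. The effects are covariance stationary with bounded variance, and their second moments do not depend on the noise covariance, which is known and well conditioned. Quadratic forms in the data satisfy a variance bound. No mixing or spectral smoothness is assumed. Relative to the oracle linear forecast based on the last $T-1$ periods, the minimax regret for large $T$ is $\min\{1,\sqrt T/J\}$ up to logarithmic factors. Tuning by the usual unbiased estimate of prediction error can have regret of order $T/J$. The lower bound applies to all forecasts and holds under normality. The upper bound comes from a shrinkage forecast of the usual form, which also adapts. If at most $h$ eigenvalues of the covariance of the effects exceed $h$, in noise units, its regret is at most $h/J$ up to logarithmic factors once $J$ exceeds $h$ by such a factor.

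## 1 Introduction

Decisions about teachers, hospitals and other units are often based on noisy estimates of their past effects, although it is their future effects that matter. When effects drift, a good forecast weights the past according to their serial covariance. This covariance is unknown, and its dimension grows with the length of the panel. Chetty, Friedman and Rockoff (2014) deal with this by holding the autocovariance fixed beyond a cutoff lag. This paper asks how large the cross section must be if no such restriction is imposed.

Consider the normal version of the model:

$$
\theta_j\overset{\text{i.i.d.}}{\sim}N(0,\Lambda),\qquad y_j\mid\theta_j\sim N(\theta_j,\Sigma_j),\qquad j=1,\dots,J,
$$

where the vectors have length $T$ and $\Sigma_j$ is known. Kwon (2025) forecasts $\theta_{j,T+1}$ from the last $T-1$ entries of $y_j$. He uses the posterior mean formula and chooses $\Lambda$ by minimizing an unbiased estimate of the prediction error (UPE). Under stationarity and moment conditions, the forecast matches an oracle as $J\to\infty$ with $T$ fixed. When $T$ grows, however, the method behaves like a regression on $T-1$ variables with $J$ observations, and its excess error can be of order $T/J$.

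Stationarity suggests that one can do better, since it makes $\Lambda$ a Toeplitz matrix whose entries recur across periods. There are two obstacles. The forecast uses the longest window that the data identify, so the regression cannot be repeated on shifted windows. Also, a permanent effect alone gives $\Lambda$ an eigenvalue of order $T$. An estimation error that is small relative to $\Lambda$ in norm can then be large in the directions that determine the forecast.

I show that the minimax regret against this linear oracle is

$$
\min\{1,\sqrt T/J\}
$$

up to logarithmic factors. The result assumes bounded signal and noise variances, noise bounded away from zero, second moments of the effects that do not depend on $\Sigma_j$, and a variance bound for quadratic forms. It places no other restriction on the spectrum. Thus about $\sqrt T$ units are necessary and sufficient. The lower bound holds for every forecast, linear or not, under normal homoskedastic noise and any fixed positive bound on the variance of the effects.

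The square root is the worst case of a finer result. Normalize the noise so that $\Sigma_j\ge I$, and let $h(\Lambda)$ be the smallest positive integer $h$ such that at most $h$ eigenvalues of $\Lambda$ exceed $h$. Once $J$ is larger than $h(\Lambda)$ by a logarithmic factor, the proposed forecast has regret at most $h(\Lambda)/J$ up to such a factor. It does not need to know $h(\Lambda)$. The index is bounded in a model with permanent, seasonal and short-memory components, so a polylogarithmic number of units then suffices.

The two roles of $h$ explain the rate. At frequencies where the signal is at most $h$ times the noise, the forecast weights can be split into two shorter pieces. Each piece can be moved in time and averaged, at a cost of a factor $h$ in variance. About $h$ frequencies remain, and each costs one regression coefficient. A bound on the variance of the effects bounds $\operatorname{tr}\Lambda$ by a multiple of $T$, which forces $h=O(\sqrt T)$.

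Tuning by unbiased risk estimates in heteroskedastic models is studied by Xie, Kou and Brown (2012). Ghosh et al. (2025) give fast regret rates for such methods in denoising problems. Work on long autoregressions and Toeplitz covariance estimation typically assumes a bounded spectral density together with smoothness or decay (Berk, 1974; Cai, Ren and Zhou, 2013; McMurry and Politis, 2015). The closest result without such assumptions is that of Eldar et al. (2020). They estimate any Toeplitz covariance $\Gamma$ to operator-norm error $\epsilon\|\Gamma\|_{\rm op}$ from $\epsilon^{-2}$ normal vectors, up to logarithmic factors. Forecasting calls for relative accuracy in every direction, which they list as an open question. With a permanent effect, their bound delivers that accuracy only from about $T^2$ units.

The lower bound draws on work on Steklov's problem. Rakhmanov (1981) and Aptekarev, Denisov and Tulyakov (2016) showed that orthonormal polynomials can have very large peaks even when their measure is bounded below. Here those polynomials are forecast weights. I borrow the use of a peaked polynomial and of point masses placed at polynomial zeros. The additional step is to find about $\sqrt T$ directions of the parameter that all have a substantial effect on the same forecast.

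**Notation.** For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms, and $\le$ is the positive semidefinite order. The $k$th largest eigenvalue of $M$ is $s_k(M)$, with $s_k(M)=0$ for $k>T$. The space of real symmetric $T\times T$ Toeplitz matrices is $\mathcal T$, and $T\ge2$ throughout. A subscript $-t$ deletes period $t$, and $L_{T,-T}$ is the last column of $L$ without its last entry. A prime denotes the transpose and a star the conjugate transpose.

## 2 Pooled shrinkage forecasts

### 2.1 Model and assumptions

The researcher observes $(y_j,\Sigma_j)$ for $j\le J$. Here $y_j$ is an estimate of $\theta_j=(\theta_{j1},\dots,\theta_{jT})'$, such as a vector of least squares fixed effects. As in Kwon (2025), I take the estimates and their covariances as the data.

**Assumption 2.1 (Sampling and stationarity).** The tuples $(\theta_j,\theta_{j,T+1},\Sigma_j,y_j)$ are i.i.d., and:

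(i) given $(\theta_j,\theta_{j,T+1},\Sigma_j)$, the vector $y_j$ has mean $\theta_j$ and variance $\Sigma_j$, where $I\le\Sigma_j\le\bar sI$;

(ii) there are constants $\lambda_0,\dots,\lambda_T$, with $\lambda_0\le\bar\lambda$, such that $\mathbf E[\theta_{js}\theta_{jt}\mid\Sigma_j]=\lambda_{|s-t|}$ for $s,t\le T+1$.

Write $\Lambda=(\lambda_{|s-t|})_{s,t\le T}$ and $\Gamma=\Lambda+I$. The noise may be heteroskedastic across units and periods, and it may be serially correlated.

**Assumption 2.2 (Quadratic forms).** There is a possibly random $\Lambda_j\in\mathcal T$ such that $\mathbf E\|\Gamma^{-1/2}\Lambda_j\Gamma^{-1/2}\|_{\rm op}^2\le K$ and, for all symmetric $Q$,

$$
\mathbf E\big[\operatorname{tr}Q(y_jy_j'-\Sigma_j-\Lambda_j)\big]^2\le K\|\Gamma^{1/2}Q\Gamma^{1/2}\|_F^2 .
$$

**Example 2.1 (Linear processes).** Suppose that, given $\Sigma_j$, the vector $y_j$ is a linear function of independent standardized shocks $\zeta$ with fourth moments at most $\kappa$. For symmetric $Q$ one has $\operatorname{var}(\zeta'Q\zeta)\le\max\{2,\kappa-1\}\|Q\|_F^2$. Hence Assumption 2.2 holds with $\Lambda_j=\Lambda$ and $K=\bar s^2\max\{2,\kappa-1\}$. This covers all normal designs and requires no decay of the autocovariances. Allowing $\Lambda_j$ to be random also accommodates units whose effects have different volatilities.

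Unless they are called absolute, constants $c,C,C_0$ below depend only on $(\bar\lambda,\bar s,K)$. The values of $c$ and $C$ may change from line to line.

### 2.2 Class of forecasts and regret

For a positive semidefinite hyperparameter $L$, define

$$
B(L,\Sigma_{j,-1})=(L_{-T}+\Sigma_{j,-1})^{-1}L_{T,-T}.
$$

The shrinkage forecasts of Kwon (2025) have the form $B(L,\Sigma_{j,-1})'y_{j,-1}$. Under Assumption 2.1, the choice $L=\Lambda$ gives the best linear predictor of $\theta_{j,T+1}$ from $y_{j,-1}$, conditional on $\Sigma_j$. Call this oracle forecast $\theta_j^{\rm o}$. The regret of arbitrary forecasts $\hat\theta_1,\dots,\hat\theta_J$ is

$$
\operatorname{Reg}(\hat\theta)=\frac1J\sum_{j=1}^J\mathbf E\big[(\hat\theta_j-\theta_{j,T+1})^2-(\theta_j^{\rm o}-\theta_{j,T+1})^2\big].
$$

This oracle minimizes expected prediction error, whereas Kwon's minimizes realized prediction error.

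An oracle that uses all $T$ periods cannot be matched. To see this, take a normal design with $\lambda_0=\bar\lambda$, $\lambda_1=\dots=\lambda_{T-1}=0$ and $\lambda_T=\pm\bar\lambda$. Both signs give the same distribution of the data, but they call for opposite weights on $y_{j1}$.

### 2.3 Pooling across periods

For positive definite $M\in\mathcal T$, let

$$
\mathcal X_M=\{M^{-1/2}\Delta M^{-1/2}:\Delta\in\mathcal T\},
$$

and let $\Pi_M$ be the orthogonal projection onto $\mathcal X_M$ in the Frobenius inner product. Define

$$
Z_j(M)=\Pi_M\big(M^{-1/2}(y_jy_j'-\Sigma_j)M^{-1/2}\big).
$$

Then $\mathbf EZ_j(M)=M^{-1/2}\Lambda M^{-1/2}$ for every $M$. This is the generalized least squares step of Anderson (1973). It is accurate when $M$ is comparable to $\Gamma$, and I find such an $M$ in stages.

Put $R=\lceil\log_2(JT)\rceil$ and $N=\lfloor J/(2R+2)\rfloor$. Given $M$ and a batch of $N$ units, an *update* consists of three steps.

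1. For each $\epsilon\in\{2^{-4},2^{-5},\dots,2^{-4-R}\}$, clip the eigenvalues of each $Z_j(M)$ to $[-\tau,\tau]$, where $\tau=\epsilon N/(12R)$. Let $\bar Z_\epsilon$ be the batch average of the clipped matrices.
2. Form the convex sets
$$
\mathcal C_\epsilon=\{L\in\mathcal T:\ L\ge0,\ L_{11}\le J,\ \|M^{-1/2}LM^{-1/2}-\bar Z_\epsilon\|_{\rm op}\le\epsilon\}.
$$
3. Intersect these sets in decreasing order of $\epsilon$, stopping before the intersection becomes empty. Return its element of least Frobenius norm. Return $0$ if the first set is empty.

Split the units into two halves, and form $R+1$ disjoint batches of size $N$ in each half. Within a half, start from $\hat\Lambda_0=0$. For $r=0,\dots,R$, obtain $\hat\Lambda_{r+1}$ by an update on a new batch with

$$
M_r=\hat\Lambda_r+2^{R-r}I.
$$

Set $\hat\Lambda=\hat\Lambda_{R+1}$. The *pooled forecast* is

$$
\hat\theta_j^{\rm P}=B(\hat\Lambda,\Sigma_{j,-1})'y_{j,-1},
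$$

where $\hat\Lambda$ is computed from the half that excludes $j$. The procedure does not use $\bar\lambda$, $\bar s$ or $K$.

These devices have precedents. Spectral truncation follows Minsker (2018), the choice of $\epsilon$ follows Lepskii (1990), and a ridge that is halved at each stage is used for spectral approximation by Kapralov et al. (2017). The new ingredient is the variance bound in the next section.

## 3 Regret of the pooled forecast

Let $E_1,\dots,E_T$ be an orthonormal basis of $\mathcal X_M$. The variance of $Z_j(M)$ is governed by

$$
V(M)=\Big\|\sum_{k=1}^TE_k^2\Big\|_{\rm op}.
$$

This quantity depends neither on the basis nor on the scale of $M$. Taking traces gives $1\le V(M)\le T$. The main step is to improve the upper bound without restricting the largest eigenvalues of $M$.

**Theorem 3.1 (Variance of the pooled moments).** Let $M\in\mathcal T$ satisfy $M\ge I$ and $s_{h+1}(M)\le h$ for a positive integer $h$. Then, for an absolute constant $C$,

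$$
V(M)\le Ch\log^3(2TM_{11}).
$$

*Proof.* See Appendix A. ∎

This motivates the index

$$
h(\Lambda)=\min\{h\in\{1,2,\dots\}:s_{h+1}(\Lambda)\le h\}.
$$

Since $\operatorname{tr}\Lambda\le\bar\lambda T$,

$$
h(\Lambda)\le\big\lceil(\bar\lambda T)^{1/2}\big\rceil. \tag{1}
$$

**Theorem 3.2 (Adaptive regret bound).** Suppose Assumptions 2.1 and 2.2 hold and $J\ge C_0h(\Lambda)\log^5(JT)$, for a sufficiently large constant $C_0$. Then:

(i) there is a nonrandom $\eta\le1/2$, with $\eta^2\le Ch(\Lambda)\log^5(JT)/J$, such that
$$
-\eta\Gamma\le\hat\Lambda-\Lambda\le\eta\Gamma
$$
with probability at least $1-C(JT)^{-3}$;

(ii) the pooled forecast satisfies
$$
\operatorname{Reg}(\hat\theta^{\rm P})\le C\,\frac{h(\Lambda)\log^5(JT)}{J}.
$$

*Proof.* See Appendix B.1. ∎

**Example 3.1 (Teacher value-added).** Let value-added be the sum of a permanent component and an uncorrelated stationary drift with bounded spectral density, such as a fixed stable ARMA process. Then $\Lambda$ is a rank-one matrix plus a matrix of bounded norm. Hence $h(\Lambda)=O(1)$, although the condition number of $\Gamma$ is of order $T$. Adding seasonal effects with a fixed period does not change this conclusion.

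**Example 3.2 (Long memory).** Suppose the spectral density is $O(|x|^{-2d})$ for some $0<d<1/2$. Frequencies above $k/T$ contribute a matrix of norm $O((T/k)^{2d})$. Taylor expansion of $e^{itx}$ shows that the remaining frequencies contribute a matrix within $O(1)$ of one of rank $O(k+\log T)$. Balancing the two gives $h(\Lambda)=O(T^{2d/(1+2d)})$.

UPE tuning does not obtain these gains, even when $h(\Lambda)=1$.

**Proposition 3.1 (UPE tuning).** Let the effects be zero and $y_j\sim N(0,I)$. If $T$ exceeds an absolute constant and $J\ge4T$, the forecast that minimizes the UPE over all positive semidefinite $L$ has regret at least $T/(256J)$.

*Proof.* See Appendix B.2. ∎

**Remark 3.1 (Scope).** For fixed $T$, Kwon's result allows the effects to depend on $\Sigma_j$ and does not need Assumption 2.2. Theorem 3.2 does not replace that result. I do not establish its rate without those two restrictions.

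## 4 Optimality among all forecasts

One might suspect that the index in Theorem 3.2 comes from the proof and that a logarithmic number of units always suffices. The next theorem rules this out. A *normal design* has jointly normal mean-zero effects and independent $N(0,I)$ noise. Such a design satisfies Assumption 2.2 with $K=2$.

**Theorem 4.1 (Lower bound).** For every $\bar\lambda>0$ there are $c>0$ and $T_0$, depending only on $\bar\lambda$, with the following property. Let $T\ge T_0$ and $J\ge1$, and let $h$ be an integer with $\log^6T\le h\le\sqrt T$. For any forecasts $\hat\theta$ based on all the data, there is a normal design that satisfies Assumption 2.1, has $h(\Lambda)\le h$, and gives

$$
\operatorname{Reg}(\hat\theta)\ge c\min\{1,h/J\}.
$$

*Proof.* See Appendix C.2. ∎

**Corollary 4.1 (Minimax regret).** Fix $\bar\lambda>0$, $\bar s\ge1$ and $K\ge2$. For $T\ge T_0$ and all $J$,

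$$
c\min\Big\{1,\frac{\sqrt T}{J}\Big\}\le\inf_{\hat\theta}\sup\operatorname{Reg}(\hat\theta)\le C\min\Big\{1,\frac{\sqrt T\log^5(JT)}{J}\Big\},
$$

where the supremum is over all designs satisfying Assumptions 2.1 and 2.2.

*Proof.* For the lower bound take $h=\lfloor\sqrt T\rfloor$, enlarging $T_0$ if needed. For the upper bound use (1) and Theorem 3.2 when $J\ge C_0\lceil(\bar\lambda T)^{1/2}\rceil\log^5(JT)$. Otherwise use the zero forecast, whose regret is at most $\bar\lambda$. ∎

The proof of Theorem 4.1 rests on the following lemma. It finds a large space of Toeplitz perturbations for which a fixed share of the Fisher information lies in the final regression. Pooling across periods gains at most a constant factor in these directions.

**Lemma 4.1 (Directions that cannot be pooled).** For every $\delta\in(0,1)$ there are $c_1>0$ and $T_0$, depending only on $\delta$, such that the following holds for $T\ge T_0$ and $\log^6T\le h\le\sqrt T$. There is a positive semidefinite $\Lambda_*\in\mathcal T$ with diagonal entries at most $\delta$ and $\|\Lambda_*\|_{\rm op}\le\delta h$. With $\Omega=I+\Lambda_*$, there is a subspace $\mathcal Y\subset\mathcal X_\Omega$ of dimension at least $c_1h$ such that

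$$
\|(I-uu')Xu\|\ge c_1\|X\|_F\qquad\text{for all }X\in\mathcal Y.
$$

Here $u=\Omega^{-1/2}e_T/\|\Omega^{-1/2}e_T\|$, and $e_T$ is the last coordinate vector.

*Proof.* See Appendix C.1. ∎

These designs have many spectral lines and are not proposed as models of value-added. They show what stationarity alone can guarantee. The constants and the powers of the logarithms have not been optimized.

## References

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics* 1.

Aptekarev, A., S. Denisov and D. Tulyakov (2016). On a problem by Steklov. *Journal of the American Mathematical Society* 29.

Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Annals of Statistics* 2.

Cai, T. T., Z. Ren and H. H. Zhou (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probability Theory and Related Fields* 156.

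Chetty, R., J. N. Friedman and J. E. Rockoff (2014). Measuring the impacts of teachers I. *American Economic Review* 104.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Eldar, Y. C., J. Li, C. Musco and C. Musco (2020). Sample efficient Toeplitz covariance estimation. *Proceedings of SODA*. arXiv:1905.05643.

Gallagher, P. X. (1967). The large sieve. *Mathematika* 14.

Ghosh, S., N. Ignatiadis, F. Koehler and A. Lee (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Kapralov, M., Y. T. Lee, C. Musco, C. Musco and A. Sidford (2017). Single pass spectral sparsification in dynamic streams. *SIAM Journal on Computing* 46.

Kwon, S. (2025). Optimal shrinkage estimation of fixed effects in linear panel data models. arXiv:2308.12485, version of September 2025.

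Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

McMurry, T. L. and D. N. Politis (2015). High-dimensional autocovariance matrices and optimal linear prediction. *Electronic Journal of Statistics* 9.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics* 46.

Rakhmanov, E. A. (1981). Estimates of the growth of orthogonal polynomials whose weight is bounded away from zero. *Matematicheskii Sbornik* 114.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Xie, X., S. C. Kou and L. D. Brown (2012). SURE estimates for a heteroscedastic hierarchical model. *Journal of the American Statistical Association* 107.

## Appendix A Proof of Theorem 3.1

Constants in this appendix are absolute. Put $n=T-1$, $\gamma=M_{11}\ge1$ and $\ell=\log(2T\gamma)$. Distances between frequencies are measured on the circle $\mathbf R/2\pi\mathbf Z$.

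### A.1 Spectral representation

Identify a vector $(p_0,\dots,p_n)$ with the function $p(x)=\sum_tp_te^{itx}$. Let $\mathcal P_m$ be the complex span of the frequencies $m\le t\le n-m$, so that $\mathcal P_0$ is the whole space.

By the Carathéodory–Toeplitz theorem, every positive semidefinite Toeplitz matrix is the moment matrix of a finite nonnegative measure on the circle. Applying this to $M-I$ gives a measure $\mu\ge dx/2\pi$, of total mass $\gamma$, with

$$
p'M\bar q=\int p\bar q\,d\mu\qquad(p,q\in\mathcal P_0).
$$

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

For $\Delta\in\mathcal T$, the number $p'\Delta\bar q$ is a linear function of the product $p(x)\overline{q(x)}$. Denote it by $\Delta[p\bar q]$. On trigonometric polynomials of degree at most $n$, define the seminorm

$$
\|f\|_\star=\sup\{|\Delta[f]|:\Delta\in\mathcal T,\ \|M^{-1/2}\Delta M^{-1/2}\|_F\le1\}.
$$

If $f=\sum_ap_a\bar q_a$ with $p_a,q_a\in\mathcal P_0$, then Cauchy–Schwarz gives

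$$
\|f\|_\star^2\le\Big\|\sum_aM^{1/2}p_aq_a^*M^{1/2}\Big\|_F^2=\iint\Big|\sum_ap_a(x)\overline{q_a(x')}\Big|^2d\mu(x)\,d\mu(x'). \tag{2}
$$

For real vectors $u$ and $v$, the sum $\sum_k(u'E_kv)^2$ is the supremum of $(u'Xv)^2$ over the unit ball of $\mathcal X_M$. Summing over an orthonormal basis of vectors $v$ yields

$$
V(M)=\sup_\phi\sum_{i=1}^T\|\phi\bar\psi_i\|_\star^2. \tag{3}
$$

Here $\phi$ ranges over real vectors with $\|\phi\|_\mu=1$, and $(\psi_i)$ is any $\mu$-orthonormal basis of $\mathcal P_0$ with real coefficients.

### A.2 Two lemmas

Partition the circle into $2T$ half-open arcs of length $\pi/T$, called cells. Part (i) of the first lemma is the large sieve inequality, with the proof of Gallagher (1967).

**Lemma A.1.** (i) If a measure $\nu$ gives mass at most $H/T$ to every cell, then $\int|p|^2d\nu\le15H\|p\|^2$ for $p\in\mathcal P_0$.

(ii) There is a union $\mathcal B$ of at most $1125h$ cells such that $\int_{\mathcal B^c}|p|^2d\mu\le75h\|p\|^2$ for $p\in\mathcal P_0$.

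*Proof.* (i) Let $\dot p=dp/dx$. On each cell, the supremum of $|p|^2$ is at most $(T/\pi)\int|p|^2dx+2\int|p\dot p|\,dx$, with the integrals taken over the cell. Since $\|\dot p\|\le T\|p\|$, the suprema sum to at most $(2+4\pi)T\|p\|^2$.

(ii) Put $H=5h$, and let $\mathcal B$ consist of the $k$ cells with $\mu$-mass above $H/T$. Scale $\mu$ down on each of these cells to mass $H/T$, and discard the other cells. Let $\nu$ be the resulting measure and $M_\nu\le M$ its Hermitian moment matrix. Then $\operatorname{tr}M_\nu=kH$ and $s_{h+1}(M_\nu)\le h$. Part (i) gives $s_1(M_\nu)\le15H$.

For $|x|\le\pi/T$ we have $|\sum_{t=0}^ne^{itx}|\ge2T/\pi$. Therefore

$$
0.4kH^2\le\iint\Big|\sum_{t=0}^ne^{it(x-x')}\Big|^2d\nu\,d\nu=\operatorname{tr}M_\nu^2\le h(15H)^2+hkH.
$$

Since $hkH=0.2kH^2$, this gives $k\le1125h$. Apply (i) to the restriction of $\mu$ to $\mathcal B^c$. ∎

The next lemma says that the directions gained by lengthening a window cannot concentrate near one frequency.

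**Lemma A.2.** Let $1\le m\le n/2$. Let $(\psi_i)$ be a $\mu$-orthonormal basis of the orthogonal complement $W_m$ of $\mathcal P_{2m}$ in $\mathcal P_m$, and put $d\rho=\sum_i|\psi_i|^2d\mu$. Then for every $x_0$,

$$
\int\frac{d\rho(x)}{1+m^2|x-x_0|^2}\le C\ell.
$$

*Proof.* Write $z=e^{ix}$. Let $D_d(\nu)$ be the Gram determinant of $1,z,\dots,z^{d-1}$ in $L^2(\nu)$. Let $K_d$ be the sum of the squared moduli of a $\mu$-orthonormal basis of their span, with $K_0=0$. Multiplication by $z$ is an isometry, so $d\rho=(K_d-K_{d'})\,d\mu$, where $d=\dim\mathcal P_m$ and $d'=\dim\mathcal P_{2m}$. The total mass of $\rho$ is at most $2m$.

For bounded real $g$, choose a basis that is orthonormal under $\mu$ and orthogonal under $e^g\mu$. Jensen's inequality, applied to each basis element, gives

$$
\int gK_d\,d\mu\le\log\frac{D_d(e^g\mu)}{D_d(\mu)}. \tag{4}
$$

Let $q=1-e^{-t}e^{-ix_0}z$ with $t>0$, and let $\nu\ge dx/8\pi$ have total mass $|\nu|$. The change of basis from $(1,\dots,z^d)$ to $(q,qz,\dots,qz^{d-1},z^d)$ has determinant one. Hence

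$$
D_{d+1}(\nu)=D_d(\nu)\,\delta_1=D_d(|q|^2\nu)\,\delta_2,
$$

where $\delta_1$ and $\delta_2$ are the squared $L^2(\nu)$ distances from $z^d$ to the spans of $(z^k)_{k<d}$ and $(qz^k)_{k<d}$.

Both distances are at most $|\nu|$, and $\delta_1\ge1/4$. To bound $\delta_2$ from below, let $\zeta$ be the root of $q$, so that $|\zeta|>1$. A polynomial $p$ of degree at most $d$ that differs from $z^d$ by a multiple of $q$ takes the value $\zeta^d$ at $\zeta$. Cauchy–Schwarz then gives $\|p\|^2\ge1/(d+1)$. Thus $\delta_2\ge1/(4d+4)$, and

$$
\Big|\log\frac{D_d(|q|^2\nu)}{D_d(\nu)}\Big|\le\log\big(4(d+1)|\nu|\big).
$$

Take $t\in\{1/m,2/m\}$, and apply this to $\nu=\mu$ and to $\nu=|q|^{-2}\mu$. The second measure is at least $\mu/4$ and has mass at most $4m^2\gamma$. Inequality (4) with $g=\pm\log|q|^2$ now gives $|\int K_d\log|q|^2d\mu|\le C\ell$. The same holds for $d'$, so $|\int\log|q|^2d\rho|\le C\ell$.

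Finally, $|q|^2=2e^{-t}(\cosh t-\cos(x-x_0))$. Subtracting the integrals for the two values of $t$ gives

$$
\int\log\frac{\cosh(2/m)-\cos(x-x_0)}{\cosh(1/m)-\cos(x-x_0)}\,d\rho(x)\le C\ell+2.
$$

The ratio is at least $1+(1+m^2|x-x_0|^2)^{-1}$. The lemma follows because $\log(1+w)\ge w/2$ on $[0,1]$. ∎

### A.3 Completion of the proof

Fix $\phi$ as in (3), and put $k=\lceil\log_2(2T\gamma)\rceil$. The space $\mathcal P_0$ is the orthogonal sum of the complement of $\mathcal P_{4k}$ and the spaces $W_m$ with

$$
m=4kr\le n/2,\qquad r=1,2,4,\dots.
$$

Choose the basis in (3) to respect this decomposition. The first space has dimension at most $8k$, and by (2) each of its basis vectors contributes at most one. There are at most $C\ell$ other spaces. It therefore suffices to show that each $W_m$ contributes at most $Ch\ell^2$.

*A frequency cutoff.* Fix $m=4kr$. Let $\Phi$ be the probability density on the circle proportional to

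$$
\Big|r^{-1}\sum_{t=0}^{r-1}e^{itx}\Big|^{2k}.
$$

This function has degree less than $m/4$. Its average over the circle is the sum of squares of a probability vector of length at most $kr$, and so is at least $1/(kr)$. It is at most $4^{-k}$ when $|x|\ge2\pi/r$. Thus $\Phi$ gives that region mass at most $kr4^{-k}\le1/(T\gamma)$.

Let $U$ be the $2\pi/r$-neighborhood of $\mathcal B$, and put $\chi=1-\mathbf 1_U*\Phi$. This is a trigonometric polynomial of degree less than $m/4$. It satisfies $0\le\chi\le1$ everywhere and $\chi\le1/(T\gamma)$ on $\mathcal B$.

Every translate of $U$ is covered by $Chk$ arcs of length $1/m$. By Lemma A.2, each such arc has $\rho$-mass at most $C\ell$. Averaging over translates gives

$$
\int(1-\chi)\,d\rho\le Ch\ell^2. \tag{5}
$$

*Splitting the weights.* Write $\phi=\phi_1+\phi_2$, where $\phi_1$ retains the coefficients with $t\le n/2$. Since $\mu\ge dx/2\pi$, we have $\|\phi_a\|\le1$ and $\sup|\phi_a|^2\le T$ for $a=1,2$. Lemma A.1 gives

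$$
\|\chi\phi_a\|_\mu^2\le75h+\gamma T/(T\gamma)^2\le76h. \tag{6}
$$

For a basis vector $\psi_i\in W_m$, decompose

$$
\phi\bar\psi_i=(\chi\phi_1)\bar\psi_i+(\chi\phi_2)\bar\psi_i+\phi\,\overline{(1-\chi)\psi_i}. \tag{7}
$$

Consider the last term. Since $(1-\chi)\psi_i\in\mathcal P_0$, (2) and (5) give

$$
\sum_i\big\|\phi\,\overline{(1-\chi)\psi_i}\big\|_\star^2\le\int(1-\chi)^2d\rho\le Ch\ell^2.
$$

*Averaging over shifts.* For integers $m/4\le t<m/2$, both $e^{itx}\chi\phi_1$ and $e^{itx}\psi_i$ belong to $\mathcal P_0$. The product of the first with the conjugate of the second is the first term of (7), for every such $t$. Average these representations and apply (2):

$$
\sum_i\|(\chi\phi_1)\bar\psi_i\|_\star^2\le\iint|\chi\phi_1|^2(x)\,\Big|\frac4m\sum_{t=m/4}^{m/2-1}e^{it(x-x')}\Big|^2d\rho(x')\,d\mu(x).
$$

The squared average is at most $C/(1+m^2|x-x'|^2)$. By Lemma A.2 and (6), the right side is at most $Ch\ell$. Shifts by $-t$ give the same bound for $\phi_2$. The triangle inequality in (7) completes the proof. ∎

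## Appendix B Proofs of the regret bounds

### B.1 Proof of Theorem 3.2

Write $h=h(\Lambda)$. Take $C_0$ large enough that $J\ge\bar\lambda$ and $N\ge J/(4R+4)$.

*Step 1: variance.* Suppose that $M\in\mathcal T$ satisfies, for some $a\ge1$,

$$
\tfrac12(\Lambda+aI)\le M\le\tfrac32(\Lambda+aI). \tag{8}
$$

The matrix $2M/a$ is at least $I$, its diagonal is at most $3(\bar\lambda+1)$, and its $(h+1)$th eigenvalue is at most $6h$. Theorem 3.1, with $6h$ in place of $h$, gives $V(M)\le Ch\log^3T$.

Because $\Lambda_j$ is Toeplitz,

$$
Z_j(M)=M^{-1/2}\Lambda_jM^{-1/2}+\sum_k\xi_kE_k,
$$

where $\xi_k=\operatorname{tr}[M^{-1/2}E_kM^{-1/2}(y_jy_j'-\Sigma_j-\Lambda_j)]$. Assumption 2.2 and $\Gamma\le2M$ imply $\mathbf E\xi\xi'\le4KI$. They also bound the expected squared operator norm of the first term by $4K$. Consequently, for a unit vector $u$,

$$
\mathbf E\|Z_j(M)u\|^2\le8K+8K\sum_k\|E_ku\|^2\le16K\,V(M).
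$$

Thus $\mathbf EZ_j(M)^2\le vI$, where $v=Ch\log^3T\ge1$ is the same for all $M$ satisfying (8).

*Step 2: one update.* I use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) in the following form. Consider $N$ independent, centered, symmetric $T\times T$ matrices with operator norms at most $2\tau$ and second moments at most $vI$. With probability at least $1-2Te^{-w}$, their average has operator norm at most

$$
\sqrt{2vw/N}+4\tau w/(3N).
$$

Take $w=3R$, so that $\tau=\epsilon N/(4w)$. Clipping changes a real number $x$ by at most $x^2/(4\tau)$ and does not increase its square. The clipped matrices therefore have bias at most $v/(4\tau)$ in operator norm. If $\epsilon^2\ge9vw/N$, it follows that

$$
\|\bar Z_\epsilon-M^{-1/2}\Lambda M^{-1/2}\|_{\rm op}\le\Big(\frac19+\frac{\sqrt2}3+\frac13\Big)\epsilon\le\epsilon,
$$

except with probability $2Te^{-w}$.

Let $\epsilon_*$ be the smallest grid point with $\epsilon_*^2\ge9vw/N$. It exists when $C_0$ is large. The grid extends below $J^{-1/2}$, so

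$$
\epsilon_*^2\le36vw/N\le Ch\log^5(JT)/J.
$$

Except with probability $2(R+1)Te^{-3R}$, we have $\Lambda\in\mathcal C_\epsilon$ for all grid points $\epsilon\ge\epsilon_*$. The output $L$ of the update then belongs to $\mathcal C_{\epsilon_*}$, and

$$
\pm(L-\Lambda)\le2\epsilon_*M\le M/8. \tag{9}
$$

*Step 3: induction.* Since $\Lambda\le JT\cdot I\le2^RI$, the matrix $M_0$ satisfies (8) with $a=2^R$. Suppose $M_r$ satisfies (8) with $a=2^{R-r}$. The next batch is independent of $M_r$, so Step 2 applies conditionally. By (9),

$$
\pm(\hat\Lambda_{r+1}-\Lambda)\le\tfrac3{16}(\Lambda+aI)\le\tfrac38\big(\Lambda+\tfrac a2I\big).
$$

For $r<R$, this gives (8) for $M_{r+1}$ with $a/2$ in place of $a$. At the last stage $a=1$, and (9) gives part (i) with $\eta=3\epsilon_*$. The total failure probability is at most $2(R+1)^2Te^{-3R}\le C(JT)^{-3}$.

*Step 4: regret.* Condition on $\Sigma_j$ and on the half of the sample that excludes $j$. Put

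$$
G=\Lambda_{-T}+\Sigma_{j,-1},\qquad \hat G=\hat\Lambda_{-T}+\Sigma_{j,-1}.
$$

Let $b$ and $\hat b$ be the oracle and estimated weights, and put $d=\hat b-b$. The conditional regret is $d'Gd$.

Let $\phi=(-b',1)'$. The normal equations give $\hat Gd=((\hat\Lambda-\Lambda)\phi)_{-T}$. The oracle error is $\phi'\Lambda\phi+b'\Sigma_{j,-1}b\le\bar\lambda$, so $\phi'\Gamma\phi\le\bar\lambda+1$. Also $\Gamma_{-T}\le G$. On the event in (i),

$$
(1-\eta)\,d'Gd\le d'\hat Gd=(d',0)(\hat\Lambda-\Lambda)\phi\le\eta\,(d'Gd)^{1/2}(\bar\lambda+1)^{1/2}.
$$

Hence $d'Gd\le4(\bar\lambda+1)\eta^2$.

Off that event, positive semidefiniteness of $\hat\Lambda$ still gives $\|\hat b\|^2\le\hat b'\hat G\hat b\le\hat\Lambda_{TT}\le J$. Likewise $\|b\|^2\le J$. Thus $d'Gd\le4J(\bar\lambda T+\bar s)$, and the failure event contributes at most $C(JT)^{-2}$. This proves (ii). ∎

### B.2 Proof of Proposition 3.1

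Let $Y$ be the $J\times T$ data matrix. When $\Sigma_j=I$, the UPE equals $J^{-1}\sum_j(b'y_{j,-T}-y_{jT})^2-1$, where $b=B(L,I)$. Every $b$ is attainable: take $L_{-T}=I$, $L_{T,-T}=2b$ and $L_{TT}=4\|b\|^2$. The selected $\hat b$ is therefore the least squares coefficient, and $\|Y_{-T}\hat b\|^2\sim\chi^2_{T-1}$.

The singular values of $Y$ lie within $\sqrt T+t$ of $\sqrt J$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For large $T$ and $J\ge4T$, with probability at least $1/2$ they all lie in $[\sqrt J/4,2\sqrt J]$ and $\|Y_{-T}\hat b\|^2\ge T/2$. On this event,

$$
\|Y_{-1}\hat b\|^2\ge\|Y_{-T}\hat b\|^2/64\ge T/128.
$$

The regret is $\mathbf E\|Y_{-1}\hat b\|^2/J$, which gives the claim. ∎

## Appendix C Proof of the lower bound

### C.1 Proof of Lemma 4.1

Put $n=T-1$ and identify vectors with polynomials $p(z)=\sum_{t=0}^np_tz^t$. Symmetric Toeplitz matrices are invariant under time reversal, so I let $p_0=p(0)$ be the coordinate of period $T$. Write $p_z$ for the derivative in $z$.

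Constants $c,C,C_2,C_3$ in this proof are absolute. A small $\epsilon\in(0,1/2)$ will be chosen in Step 5, depending only on $\delta$. Let $m=2^{i_*}$ be the smallest power of two with $m\ge n/(\epsilon h)$. For $T$ large enough in terms of $\epsilon$,

$$
32\le\frac{\epsilon h}2\le\frac nm\le\epsilon h,\qquad\frac n{\epsilon m^2}\le1,\qquad i_*^{-2}\le\epsilon. \tag{10}
$$

*Step 1: a polynomial with a peak.* Define

$$
F_r(z)=\frac12+\sum_{t=1}^{r-1}\Big(1-\frac tr\Big)z^t,\qquad a(z)=1+\sum_{i=1}^{i_*-1}\frac{F_{2^i}(z)}{i^2\,2^{i/2}}+\frac{F_m(z)}{\sqrt m}.
$$

Since $\|F_r\|\le\sqrt r$, we have $1\le a(0)\le\|a\|\le4$. The real part of $F_r(e^{ix})$ is half the Fejér kernel. It is nonnegative, and it is at least $r/5$ for $|x|\le\pi/r$. In particular, $\operatorname{Re}a\ge1$ on the closed unit disc.

The *level* of $x\in(-\pi,\pi]$ is the largest $i\in\{0,\dots,i_*\}$ with $|x|\le\pi2^{-i}$. The Fejér bounds give

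$$
|a(e^{ix})|^2\ge c\,2^i(1+i)^{-4}\ \text{ at level }i<i_*,\qquad|a(e^{ix})|^2\ge cm\ \text{ at level }i_*. \tag{11}
$$

Put $A(z)=a(z)+z^na(1/z)$. Then $A(0)=a(0)$, $\|A\|\le8$, and

$$
A(e^{ix})=2e^{inx/2}|a(e^{ix})|\cos\Psi(x),\qquad\Psi(x)=nx/2-\arg a(e^{ix}),
$$

where $|\arg a|<\pi/2$. Each root $\zeta$ of $a$ lies outside the closed unit disc. It therefore contributes $\operatorname{Re}[z/(z-\zeta)]<1/2$ to the derivative of $\arg a$. Hence $d\Psi/dx\ge(n-m)/2\ge n/4$.

It follows that $A$ has $n$ simple zeros $z_l=e^{ix_l}$, closed under conjugation, and that

$$
|A_z(z_l)|\ge n|a(z_l)|/2. \tag{12}
$$

The number of zeros in an arc of length $y$ differs from $ny/2\pi$ by at most two. In particular, there are at most $2n2^{-i}$ zeros at level $i$.

Let $\mathcal K$ index the zeros with $0<x_k\le\pi/(4m)$. Then $|\mathcal K|\ge n/(16m)\ge\epsilon h/32$. At these zeros $|\arg a|\le\pi/4$, because $a$ has nonnegative coefficients and degree less than $m$. The formula for $\Psi$ then shows that the $r$th zero on either side of such an $x_k$ differs from it in angle by at least

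$$
2\pi(r-3/4)/n\ge\pi r/(2n). \tag{13}
$$

*Step 2: masses at the zeros.* Give a zero at level $i<i_*$ the mass $w_l=(1+i)^6/n$. Give a zero at level $i_*$ the mass $w_l=w:=1/(\epsilon m)$. Define the positive semidefinite matrix $H\in\mathcal T$ by

$$
p^*Hp=\|p\|_H^2=\sum_lw_l|p(z_l)|^2.
$$

By (10), the total mass is at most $2\sum_i2^{-i}(1+i)^6+2$. A cell contains at most two zeros, each of mass at most $Ch/T$, since $h\ge\log^6T$. Lemma A.1(i) therefore gives

$$
H_{11}\le C_3,\qquad\|H\|_{\rm op}\le C_3h. \tag{14}
$$

*Step 3: derivatives at the zeros in $\mathcal K$ are nearly proportional.* The partial fraction expansion of $p(z)/(zA(z))$ gives

$$
p(z)=A(z)\Big[\frac{p(0)}{a(0)}+\sum_l\frac{p(z_l)}{z_lA_z(z_l)}\,\frac z{z-z_l}\Big].
$$

Differentiating at $z_k$, for $k\in\mathcal K$, yields

$$
p_z(z_k)=A_z(z_k)f_k(p)+\beta_kp(z_k). \tag{15}
$$

Here $\beta_k$ does not depend on $p$, and

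$$
f_k(p)=\frac{p(0)}{a(0)}+\sum_{l\ne k}\frac{p(z_l)}{z_lA_z(z_l)}\,\frac{z_k}{z_k-z_l}.
$$

Compare these functionals with

$$
f(p)=\frac{p(0)}{a(0)}+\sum_{l:\ \text{level}<i_*}\frac{p(z_l)}{z_lA_z(z_l)}\,\frac1{1-z_l},
$$

which is real for real $p$.

For $z\in\{1,z_k\}$ and $z_l$ at level $i<i_*$, we have $|z-z_l|\ge c2^{-i}$. By (11) and (12),

$$
\sum_{l:\ \text{level }i}\frac1{w_l|A_z(z_l)|^2|z-z_l|^2}\le C\,\frac n{2^i}\cdot\frac n{(1+i)^6}\cdot\frac{(1+i)^4}{n^22^i}\cdot4^i=\frac C{(1+i)^2}.
$$

At level $i_*$, (11)–(13) give

$$
\sum_{l\ne k:\ \text{level }i_*}\frac1{w|A_z(z_l)|^2|z_k-z_l|^2}\le C\epsilon\sum_{r\ge1}r^{-2}\le C\epsilon.
$$

At level $i<i_*$ we also have

$$
\Big|\frac{z_k}{z_k-z_l}-\frac1{1-z_l}\Big|=\frac{|1-z_k|}{|z_k-z_l|\,|1-z_l|}\le\frac{C\,2^{i-i_*}}{|1-z_l|}.
$$

Note that $\sum_{i<i_*}4^{i-i_*}(1+i)^{-2}\le Ci_*^{-2}\le C\epsilon$. Cauchy–Schwarz now gives, for all complex $p$,

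$$
\Big|f(p)-\frac{p(0)}{a(0)}\Big|\le C_2\|p\|_H,\qquad|f_k(p)-f(p)|\le C\sqrt\epsilon\,\|p\|_H. \tag{16}
$$

*Step 4: choosing the noise level.* Identify each linear functional with its coefficient vector, so that $p\mapsto p(0)$ is $e_T$. For $\operatorname{Re}s>0$, define the analytic function

$$
G(s)=e_T'(H+sI)^{-1}f.
$$

For real $s>0$, let $\alpha(s)=\|(H+sI)^{-1/2}e_T\|$. Clearly $\alpha(s)\le s^{-1/2}$. Evaluating the functional $e_T$ at $A$, which has $\|A\|_H=0$, shows that $\alpha(s)\ge1/(8\sqrt s)$. By (16),

$$
G(s)\ge\alpha(s)^2/4-C_2\,\alpha(s).
$$

Hence $G(s_0)\ge1$ at some absolute constant $s_0>0$. For complex $s$, diagonalizing $H$ and applying Cauchy–Schwarz gives

$$
|G(s)|\le(\operatorname{Re}s)^{-1}+C_2(\operatorname{Re}s)^{-1/2}.
$$

By Montel's theorem, the analytic functions on the right half-plane that obey this bound and have modulus at least one at $s_0$ form a compact family. No member of the family vanishes on an interval. Put $S=\max\{1,C_3/\delta\}$. Compactness gives a constant $c_\delta>0$, depending only on $\delta$, and some $s\in[S,2S]$ with

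$$
|G(s)|\ge c_\delta. \tag{17}
$$

In particular, $c_\delta$ does not depend on $\epsilon$, $h$ or $T$.

Fix this $s$ and set $\Lambda_*=H/s$. By (14), it satisfies the two required bounds. Rescaling $\Omega$ changes neither $\mathcal X_\Omega$ nor $u$, so I work with $\Omega_s=H+sI$. For any vector $g$, write $\tilde g=\Omega_s^{-1/2}g$. Then $\|\tilde e_T\|\le1$, $\|\tilde f\|\le C$ and $\tilde f'\tilde e_T=G(s)$.

*Step 5: the perturbations.* For $k\in\mathcal K$, put

$$
\omega_k=\frac{iz_kA_z(z_k)}{|A_z(z_k)|},\qquad g_k(p)=\sqrt w\,\bar\omega_k\,p(z_k),\qquad\Delta_k=\operatorname{Re}(f_kg_k^*+g_kf_k^*).
$$

By (15), for real $p$ and $q$ the number $p'\Delta_kq$ is a fixed linear combination of the value and the derivative at $x_k$ of $\operatorname{Re}[p(e^{ix})\overline{q(e^{ix})}]$. It depends only on the product $p\bar q$, so $\Delta_k\in\mathcal T$.

Let $\tilde Q$ be the matrix with columns $\tilde g_k$. Since $\sum_k|g_k(p)|^2\le\|p\|_H^2$, we have $\|\tilde Q\|_{\rm op}\le1$. For $v\in\mathbf R^{\mathcal K}$, put $\xi_v=(\operatorname{Re}\tilde Q)v$. By (16),

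$$
X_v:=\sum_kv_k\,\Omega_s^{-1/2}\Delta_k\Omega_s^{-1/2}=\tilde f\xi_v'+\xi_v\tilde f'+D_v, \tag{18}
$$

where

$$
\|D_v\|_F\le2\|\tilde Q\|_{\rm op}\Big(\sum_kv_k^2\|\tilde f_k-\tilde f\|^2\Big)^{1/2}\le C\sqrt\epsilon\,\|v\|.
$$

In particular, $\|X_v\|_F\le C\|v\|$.

It remains to show that $\xi_v$ is large on a large subspace. Let $A_k(z)=A(z)/[(z-z_k)A_z(z_k)]$. Each coefficient of $A(z)/(z-z_k)$ has modulus at most $\sqrt T\|A\|$. Thus (11) and (12) give $\|A_k\|^2\le C/m=C\epsilon w$.

Let $p$ be twice the coefficientwise real part of $\omega_kA_k$. It equals $\omega_k$ at $z_k$ and $\bar\omega_k$ at $\bar z_k$, and it vanishes at the other zeros. Hence $g_k(p)=\sqrt w$, while

$$
p'\Omega_sp\le(2+CS\epsilon)w\le4w
$$

for small $\epsilon$. Every column of $\operatorname{Re}\tilde Q$ therefore has squared norm at least $1/4$.

The Gram matrix of these columns has eigenvalues in $[0,1]$ and trace at least $|\mathcal K|/4$. So at least $|\mathcal K|/8$ of its eigenvalues are at least $1/8$. On the span of the corresponding eigenvectors, $\|\xi_v\|\ge\|v\|/3$. Impose the single further condition $\xi_v'\tilde e_T=0$. Then (17) and (18) give

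$$
\|(I-uu')X_vu\|\ge\|(I-uu')X_v\tilde e_T\|\ge(c_\delta/3-C\sqrt\epsilon)\|v\|\ge c_\delta\|v\|/6,
$$

once $\epsilon$ is small enough in terms of $\delta$.

The map $v\mapsto X_v$ is injective on this subspace. Its image $\mathcal Y$ has dimension at least $\epsilon h/256-1$, which exceeds $\epsilon h/512$ for large $T$. Together with $\|X_v\|_F\le C\|v\|$, this proves the lemma. ∎

### C.2 Proof of Theorem 4.1

It suffices to treat $\bar\lambda\le1$. Put $\delta=\bar\lambda/10$ and apply Lemma 4.1 with $\delta/2$ in place of $\delta$. Let $\Gamma^0=(1+8\delta)\Omega$ and $d=\dim\mathcal Y\ge c_1h$. Define

$$
\eta=\min\Big\{\frac\delta2,\ \frac{c_1}4,\ \Big(\frac d{2J}\Big)^{1/2}\Big\}.
$$

For $X\in\mathcal Y$ with $\|X\|_F\le\eta$, put

$$
\Gamma^X=(\Gamma^0)^{1/2}(I+X)(\Gamma^0)^{1/2}\in\mathcal T,\qquad\Lambda^X=\Gamma^X-I,\qquad b_X=B(\Lambda^X,I).
$$

*Step 1: valid designs.* We have $(1-\eta)\Gamma^0\le\Gamma^X\le(1+\eta)\Gamma^0$. Hence $\Lambda^X\ge7\delta I$, and the diagonal of $\Lambda^X$ is at most $10\delta=\bar\lambda$. Also $\|\Lambda^X\|_{\rm op}\le9\delta+2\delta h\le h$, so $h(\Lambda^X)\le h$.

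The matrix $\Lambda^X$ specifies $\lambda_0,\dots,\lambda_{T-1}$. Choose

$$
\lambda_T=b_X'(\lambda_1,\dots,\lambda_{T-1})',
$$

which makes $\theta_{j,T+1}-b_X'y_{j,-1}$ uncorrelated with $y_{j1}$.

To check that this choice is feasible, let $L=\Lambda^X-7\delta I$. This matrix is positive semidefinite with diagonal at most $3\delta$, and $L_{-T}\le\Gamma^X_{-T}$. By the Schur complement inequality, $(\lambda_1,\dots,\lambda_{T-1})'$ and its reversal both have squared norm at most $3\delta$ in the metric $(\Gamma^X_{-T})^{-1}$. Thus $|\lambda_T|\le3\delta$.

By the Carathéodory–Toeplitz theorem, $L$ has a positive semidefinite Toeplitz extension of order $T+1$. Its corner entries have modulus at most $3\delta$. Replacing them by $\lambda_T$ changes the matrix by at most $6\delta$ in operator norm. Adding back $7\delta I$ therefore gives a valid covariance matrix for the $T+1$ effects.

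In the resulting normal design, $b_X'y_{j,-1}$ is the conditional mean of $\theta_{j,T+1}$ given all the data. For any forecasts,

$$
\operatorname{Reg}(\hat\theta)=\frac1J\sum_j\mathbf E_X(\hat\theta_j-b_X'y_{j,-1})^2. \tag{19}
$$

*Step 2: separation of the oracles.* Let $\phi_X=(-b_X',1)'$, so that $\Gamma^X\phi_X$ is a multiple of $e_T$. Put $\sigma=1/\|(\Gamma^0)^{-1/2}e_T\|\ge1$ and $P=I-uu'$. We can write $(\Gamma^0)^{1/2}\phi_X=\sigma(u+t_X)$ with $t_X\perp u$. The normal equations become

$$
t_X=-PX(u+t_X).
$$

Hence $\|t_X\|\le2\eta$, and for two perturbations $X$ and $Y$,

$$
(I+PX)(t_X-t_Y)=-P(X-Y)u-P(X-Y)t_Y.
$$

Lemma 4.1 gives $(1+\eta)\|t_X-t_Y\|\ge(c_1-2\eta)\|X-Y\|_F$. Let $\sigma_{XY}$ be the standard deviation of $(b_X-b_Y)'y_{-1}$ when $y\sim N(0,\Gamma^0)$. Then

$$
\sigma_{XY}=\sigma\|t_X-t_Y\|\ge c_1\|X-Y\|_F/4. \tag{20}
$$

*Step 3: separation for arbitrary forecasts.* Let $\mathbf P_X=N(0,\Gamma^X)$. Then

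$$
\operatorname{KL}(\mathbf P_X\,\|\,\mathbf P_0)=\tfrac12\big[\operatorname{tr}X-\log\det(I+X)\big]\le\eta^2/2.
$$

By Pinsker's inequality, each $\mathbf P_X$ is within $\eta/2$ of $\mathbf P_0$ in total variation. The event $|(b_X-b_Y)'y_{-1}|\ge\sigma_{XY}/2$ has $\mathbf P_0$-probability at least $0.6$. Its measure under $\min(\mathbf P_X,\mathbf P_Y)$ is therefore at least $0.6-3\eta/2\ge1/2$.

For any function $g$, define $r_X(g)=\int(g(y)-b_X'y_{-1})^2d\mathbf P_X$. It follows that

$$
r_X(g)+r_Y(g)\ge\frac12\int\big((b_X-b_Y)'y_{-1}\big)^2\,d\min(\mathbf P_X,\mathbf P_Y)\ge\frac{\sigma_{XY}^2}{16}. \tag{21}
$$

*Step 4: testing.* By a volume comparison, the ball of radius $\eta$ in $\mathcal Y$ contains at least $4^d$ points at mutual distance at least $\eta/4$. Draw $X$ uniformly from such a set.

Fix $j$. Given the other units and any independent randomization, $\hat\theta_j$ is a function $g$ of $y_j$. Let $\hat X$ minimize $r_Y(g)$ over the points $Y$ of the set. By (20) and (21), $\hat X\ne X$ implies $r_X(g)\ge c\eta^2$.

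The mutual information between $X$ and the other units is at most $J\eta^2/2\le d/4$. Fano's inequality gives

$$
\Pr(\hat X\ne X)\ge1-\frac{d/4+\log2}{d\log4}\ge\frac14.
$$

Thus every term in (19), averaged over $X$, is at least $c\eta^2/4$. Some design in the set therefore has regret at least $c\eta^2/4$. Since $\eta^2\ge c\min\{1,h/J\}$, the theorem follows. ∎
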